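\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Chebyshev Acceleration Is Nearly Optimal among Consensus Filters That Tolerate Link Failures and Gain Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge weights that cluster the Laplacian eigenvalues can make a polynomial consensus filter far faster than Chebyshev acceleration, but the resulting scheme may diverge when links fail. This paper shows that such fragility is unavoidable. Take any connected undirected graph, any nonnegative weights, and any filter of order $k$ that stays stable under every set of permanently failed links, combined with a common relative gain error of up to a fixed $\eta>0$. Its spectral gap is then at most $k^{2+o(1)}\gamma$, where $\gamma$ is the gap of the fastest mixing Markov chain on the graph. A Chebyshev filter on that chain has the same robustness and a gap of at least $\frac13\min\{1,k^2\gamma\}$. If no gain error needs to be tolerated, the weaker bound $O(k^{12}\gamma)$ holds.
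\end{abstract}

\section{Consensus acceleration under link failure}\label{sec:intro}

Average consensus on a fixed network can be sped up by tuning the weights \cite{BDX}, by storing past states \cite{MGS}, or by applying a polynomial in the Laplacian \cite{KF,MMS}. Apers and Sarlette \cite{AS} proposed to design the weights and the polynomial together, so that the eigenvalues gather around the roots of the filter. They found large gains and two drawbacks: the design problem is not convex, and a failed link can push an eigenvalue into a region where the filter is unstable. We determine how much of the gain survives when stability is required.

Let $\Gr=(\mathcal V,\mathcal E)$ be a connected simple graph on $N\geq2$ nodes, with edge weights $w_e\geq0$. When only the links in $X\subseteq\mathcal E$ work, the Laplacian is the symmetric matrix $L_X$ given by
\[
f^TL_Xf=\sum_{uv\in X}w_{uv}(f_u-f_v)^2 .
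\]
The intact Laplacian $L=L_{\mathcal E}$ has eigenvalues $0=\lambda_1\leq\lambda_2\leq\dots\leq\lambda_N$. A \emph{filter of order $k$} is a real polynomial $p$ of degree at most $k$ with $p(0)=1$. The update $x\mapsto p(L)x$ takes $k$ communication rounds. In the worst case it multiplies the distance to average consensus by
\[
\mu=\max_{i\geq2}|p(\lambda_i)| ,
\]
and we call $1-\mu$ its gap. The design $(w,p)$ is \emph{failure-stable with margin $\eta\in[0,1)$} if
\begin{equation}\label{eq:stable}
\|p(\theta L_X)\|\leq1\qquad\text{for all }X\subseteq\mathcal E\text{ and }\theta\in[1-\eta,1+\eta].
\end{equation}
Since these matrices are symmetric, \eqref{eq:stable} only asks that the iteration remain bounded. No convergence is required of a damaged network. The case $\eta=0$ is stability under permanent link failures in the sense of \cite{AS}.

Our benchmark is the fastest mixing Markov chain. Call weights $\alpha_e\geq0$ \emph{stochastic} if they sum to at most $1$ at every node, write $L^\alpha$ for their Laplacian, and put
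\[
\gamma=\max\{\lambda_2(L^\alpha):\alpha\text{ stochastic}\}.
\]
Up to a factor two this is the optimal gap of \cite{BDX}, and it is the value of a semidefinite program. Combining it with the classical Chebyshev filter \cite{MMS} gives the following baseline.

\begin{proposition}\label{prop:cheb}
For every $\Gr$ and $k$ there is a design of order $k$ that is failure-stable with every margin $\eta<1$ and has $1-\mu\geq\frac13\min\{1,k^2\gamma\}$.
\end{proposition}
\begin{proof}
Use optimal stochastic weights and $p(\lambda)=T_k(1+\frac{\gamma-\lambda}2)/T_k(1+\frac\gamma2)$, with $T_k$ the Chebyshev polynomial. All eigenvalues of $\theta L_X$ lie in $[0,4]$, where $|p|\leq1$. On $[\gamma,2]$ we have $|p|\leq1/T_k(1+\gamma/2)\leq1/(1+k^2\gamma/2)$.
\end{proof}

Without failures this baseline can be beaten by far. A Laplacian with $k$ distinct nonzero eigenvalues gives exact consensus in $k$ rounds \cite{HJOV,SKM}. The star, for instance, has $\gamma$ of order $1/N$, yet unit weights and $p(\lambda)=(1-\lambda)(1-\lambda/N)$ give $\mu=0$. A gain margin alone changes little: repeating the second factor $O(\log N)$ times accommodates any fixed $\eta<1$.

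Quadratic acceleration is known to be optimal when the eigenvalues may lie anywhere in an interval \cite{MMS,Sar,YCZ}, and in the worst case over graphs \cite{SBBLM}. Likewise, if all links could fade to any fraction of their weight, then $p$ would be bounded on $[0,\lambda_N]$ and Markov's inequality would settle our question. These arguments do not cover \eqref{eq:stable}. Failures produce finitely many eigenvalues, and the designer can separate them by huge gaps using weights on many scales.

We show that this freedom does not help. On every graph, and for every fixed margin $\eta>0$, Proposition \ref{prop:cheb} is optimal up to a factor $k^{o(1)}$. Section \ref{sec:main} states this result and reduces it to a theorem on the spectra of subgraphs, which is proved in Section \ref{sec:spectrum}. Section \ref{sec:zero} gives a weaker polynomial bound for $\eta=0$. Section \ref{sec:discussion} treats schemes with memory and lists the limits of the results.

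\section{The optimal failure-stable design}\label{sec:main}

\begin{theorem}\label{th:main}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. On every connected graph, every design of order $k$ with nonnegative weights that is failure-stable with margin $\eta$ satisfies
\[
1-\mu\ \leq\ k^2\gamma\,\exp\!\big(C_\eta\sqrt{\log 2k}\,\big).
\]
\end{theorem}

Powers of a failure-stable filter are failure-stable. Together with Proposition \ref{prop:cheb}, the theorem therefore shows that \emph{the least number of rounds in which such a design can halve the worst-case error is $\gamma^{-1/2+o(1)}$}, uniformly over graphs as $\gamma\to0$.

The reason lies in the \emph{failure spectrum} $\Sigma=\bigcup_{X\subseteq\mathcal E}\operatorname{spec}L_X$. For $\eps\in(0,1/3]$ let
\[
S=\{z>0:\ |\lambda-z|\leq\eps z\text{ for some }\lambda\in\Sigma\}.
\]
We measure sets of positive numbers by their logarithmic length $|E|=\int_Ed\lambda/\lambda$.

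\begin{theorem}\label{th:spectrum}
For every $\eps\in(0,1/3]$ there is a constant $C$ such that all connected graphs with nonnegative weights satisfy
\[
\min\{1,\lambda_2(L)\}\leq\gamma\,e^{m+C\sqrt m},\qquad\text{where }m=1+|S\cap[1,\infty)| .
\]
\end{theorem}

Scaling to $\lambda_2=1$, this says that no choice of weights keeps the failure spectrum clustered. At relative resolution $\eps$ it always fills a logarithmic length of at least $(1-o(1))\log(1/\gamma)$.

\subsection{What a polynomial can cover}

For upper bounds on $1-\mu$ we may assume that $p$ is not constant. Write $p(\lambda)=\prod_i(1-a_i\lambda)$. Replacing each complex $a_i$ by $|a_i|$ does not increase $|p|$ on $[0,\infty)$, so we assume $a_i>0$. Scaling the weights and the $a_i$ inversely, we also assume $\sum_ia_i=1$. Then $1-\lambda\leq p(\lambda)\leq1$ on $[0,1]$, and
\begin{equation}\label{eq:norm}
1-\mu\leq\min\{1,\lambda_2(L)\},\qquad p(-y)\geq1+y\quad(y\geq0).
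\end{equation}
The next estimate is a polynomial form of Beurling's bound on harmonic measure (see \cite{GM}).

\begin{proposition}\label{prop:cover}
Let $p$ have order $k$ and be normalized as above. For $\Lambda\geq1$, the set $E=\{\lambda\geq0:|p(\lambda)|\leq\Lambda\}$ satisfies $|E\cap[1,\infty)|\leq\log(17\Lambda k^2)$.
\end{proposition}
\begin{proof}
Ignoring isolated points, write $E=\bigcup_{j=0}^n[l_j,r_j]$ in increasing order, with $l_0=0$ and $r_0\geq1$. Let $G$ be the Green function of $\mathbb C\setminus E$ with pole at infinity. We use two classical facts. First, $|p|\leq\Lambda e^{kG}$ (the Bernstein--Walsh inequality \cite[Theorem 5.5.7]{Ran}). Second, there are points $c_j\in(r_{j-1},l_j)$ such that \cite[\S14]{Wid}
\[
G(-y)=\int_0^y\frac{\prod_{j=1}^n(t+c_j)}{\sqrt{\prod_{j=0}^n(t+l_j)(t+r_j)}}\,dt .
\]
As $c_j<l_j$, the integrand is at most
\[
\frac1t\prod_{j=0}^n\sqrt{\frac{t+l_j}{t+r_j}}=\frac1t\exp\Big(-\frac12\int_E\frac{d\lambda}{\lambda+t}\Big).
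\]
Put $s=|E\cap[1,\infty)|$. Since $[0,1]\subseteq E$,
\[
\int_E\frac{d\lambda}{\lambda+t}\geq\log\frac{1+t}t+s-\int_1^\infty\Big(\frac1\lambda-\frac1{\lambda+t}\Big)d\lambda=s-\log t .
\]
Hence $G(-y)\leq2\sqrt y\,e^{-s/2}$. At $y=2\Lambda$, \eqref{eq:norm} gives $\log2\leq2k\sqrt{2\Lambda}\,e^{-s/2}$, so $e^s\leq17\Lambda k^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, given Theorem \ref{th:spectrum}]
Take $\eps=\eta/3$. Every $z\in S$ equals $\theta\lambda$ with $\lambda\in\Sigma$ and $|\theta-1|\leq\eta$, so $|p|\leq1$ on $S$. Proposition \ref{prop:cover} gives $m\leq1+\log(17k^2)$. Now combine \eqref{eq:norm} with Theorem \ref{th:spectrum}.
\end{proof}

\subsection{From arbitrary weights to stochastic weights}

To bound $\gamma$ from below we must build stochastic weights out of $w$. Small weights are rescaled, and large ones are replaced using a weighted path argument in the style of \cite{DS}. We write $\Var f=\sum_v(f_v-\bar f)^2$, with $\bar f$ the mean of $f$.

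\begin{proposition}\label{prop:reweight}
Let $W>0$ and $\Delta,Q\geq1$. Assume that at each node the weights below $W$ sum to at most $\Delta$. In each component of the graph of edges of weight at least $W$, choose a rooted spanning tree, and let $M_v$ count the descendants of $v$, itself included. Assume that the $M_v$ sum to at most $Q$ along every path starting at a root. Then $\min\{1,\lambda_2(L)\}\leq24\Delta Q\gamma$.
\end{proposition}
\begin{proof}
Put $\alpha_{uv}=M_v/(2M_u)$ on the tree edge from a parent $u$ to a child $v$. Put $\beta_e=w_e/\Delta$ on the edges of weight below $W$. Extended by zero, both are stochastic.

Let $f$ have mean zero, and let $\tilde f_v$ be the value of $f$ at the root of $v$. By Cauchy--Schwarz, $(f_v-\tilde f_v)^2$ is at most $Q\sum(f_u-f_{u'})^2/M_u$, the sum running over the parent--child edges $uu'$ above $v$. Such an edge lies above $M_{u'}$ nodes, so
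\[
\|f-\tilde f\|^2\leq2Q\,f^TL^\alpha f .
\]
Since $\tilde f$ is constant across edges of weight at least $W$, and $\|L^\beta\|\leq2$,
\[
\tilde f^TL\tilde f=\Delta\tilde f^TL^\beta\tilde f\leq2\Delta f^TL^\beta f+4\Delta\|f-\tilde f\|^2 .
\]
Finally $\|f\|^2\leq2\|f-\tilde f\|^2+2\Var\tilde f$ and $\lambda_2\Var\tilde f\leq\tilde f^TL\tilde f$. Together these give
\[
\min\{1,\lambda_2\}\|f\|^2\leq\Delta Q\,f^T(20L^\alpha+4L^\beta)f .
\]
The weights $(5\alpha+\beta)/6$ are stochastic, which proves the claim.
\end{proof}

\section{Failing links: the spectrum fills in}\label{sec:spectrum}

This section proves Theorem \ref{th:spectrum}. It helps to view nodes as unit masses and edges as springs. A bottleneck can only be overcome by a large, stiff part of the network. When such a part is assembled one node at a time, its collective resonances move in small steps, and $S$ contains the range that they sweep. A product formula will measure this range.

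Trees and paths consist of edges of positive weight. For a subgraph $Y$ we let $L_Y$ act on the nodes of $Y$; its eigenvalues belong to $\Sigma$. Given a node $c$ of $Y$, put
\[
g_Y(\zeta)=\big[(I-L_Y/\zeta)^{-1}\big]_{cc}.
\]
We use two consequences of Cauchy--Schwarz. First, for $z>0$,
\begin{equation}\label{eq:var}
1/g_Y(-z)=\min\{\|\phi\|^2+\phi^TL_Y\phi/z:\ \phi_c=1\}.
\end{equation}
In particular $g_Y(-z)$ decreases as $Y$ grows. Second, suppose that $Y$ has $n$ nodes besides $c$, each joined to $c$ by a path of resistance $\sum1/w_e\leq\rho$. Then
\begin{equation}\label{eq:res}
(f_v-f_c)^2\leq\rho\,f^TL_Yf\ \text{ for all }v,\qquad\text{hence}\quad\lambda_2(L_Y)\geq\frac1{n\rho}.
\end{equation}

We also fix some constants. By the Weierstrass theorem there is a polynomial $\pi(r)=\sum_j\pi_jr^j$ with
\begin{equation}\label{eq:pi}
\Big|\pi(r)-\frac1{2r-1}\Big|\leq\frac\eps{12}\qquad\text{for }r\in[0,1],\ |2r-1|\geq\frac\eps3 .
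\end{equation}
Choose an integer $n_0\geq24/\eps$ with $\sqrt{2/n_0}\,\sum_j|\pi_j|\leq\eps/12$, and set
\[
\tau=3n_0^3,\qquad D=(\tau/\eps)\,e^{\sqrt m}.
\]
Below, $C$ denotes constants that depend only on $\eps$, as $n_0$ and $\tau$ do.

\subsection{Gaps in the failure spectrum}

Call $z>0$ \emph{free} if $z\notin S$. An edge is \emph{light at $z$} if $w_e\leq\eps z$, and \emph{heavy at $z$} if $w_e\geq\tau z$.

\begin{proposition}\label{prop:free}
Let $z$ be free.
\begin{itemize}
\item[(a)] At each node, the weights of the light edges sum to less than $z$.
\item[(b)] Every tree $Y$ of heavy edges, with at least two nodes, has $\lambda_2(L_Y)>z$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Start with no edges and add the light edges at the node one by one. The largest eigenvalue grows by at most $2\eps z$ per step and avoids $[(1-\eps)z,(1+\eps)z]$, so it stays below $z$. It bounds the diagonal entries.

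(b) Take a smallest counterexample. It has at least three nodes, since a single edge has $\lambda_2=2w_e$. Let $f$ be a unit eigenvector for its eigenvalue $\lambda_2<(1-\eps)z$, and let $v$ be a leaf. As $f$ has mean zero, there is a path from $v$ to a node $u$ with $f_uf_v\leq0$. Telescoping $f|f|$ along its edges $ij$ gives
\[
f_v^2\leq\sum|f_i-f_j|\,(|f_i|+|f_j|)\leq2/\sqrt\tau\leq\eps/2 .
\]
The restriction of $f$ to $Y-v$ has variance at least $1-2f_v^2\geq1-\eps$. So $\lambda_2(L_{Y-v})<z$, contradicting minimality.
\end{proof}

Call $z$ \emph{regular} if it is free and, at every node, the weights that are not heavy sum to at most $Dz$. Let $U$ be the set of $z\geq1$ that are not regular. It contains $S\cap[1,\infty)$ and is not much larger:
\begin{equation}\label{eq:U}
|U|\leq m+\sqrt m\,\log(\tau/\eps).
\end{equation}
Indeed, let $z\in U$ be free. Some node has edges of weight below $\tau z$ whose total exceeds $Dz$. They are light at every $y\geq\tau z/\eps$, so Proposition \ref{prop:free}(a) gives $[\tau z/\eps,Dz]\subseteq S$. This interval lies in a component $[a,b]$ of $S$ with $1\leq z<a\leq\tau z/\eps$ and logarithmic length at least $\sqrt m$. There are at most $\sqrt m$ such components. Each accounts only for points $z\in[\eps a/\tau,a]$, which proves \eqref{eq:U}.

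\subsection{Two trees joined at a node}

Let $A$ and $B$ be trees in $\Gr$ with exactly one common node $c$, and put $F=g_A+g_B$. By \eqref{eq:var}, $F(-z)$ is small when both trees attach a large mass to $c$. The key step is that $F$ then has a definite sign at regular points.

\begin{proposition}\label{prop:sign}
If $z$ is regular and $F(-z)\leq1/(2n_0D)$, then $F(z)>0$.
\end{proposition}
\begin{proof}
Divide the weights by $z$, keeping the constants unchanged, so that $z=1$. For a subgraph $Y$ write $H_Y=I-L_Y$ and $R_Y=(I+L_Y)^{-1}$. Every $\lambda\in\Sigma$ satisfies
\begin{equation}\label{eq:gap}
|1-\lambda|\geq\eps,\qquad\tfrac\eps3(1+\lambda)\leq|1-\lambda|\leq1+\lambda .
\end{equation}

\emph{Starting pair.} Suppose that $n$ nodes of $A$, including $c$, are reached from $c$ along heavy edges of $A$. Their indicator, used in \eqref{eq:var}, gives $1/g_A(-1)\leq n(1+D)\leq2nD$. So $n\geq n_0$, and $A$ contains a heavy tree $A_0\ni c$ with exactly $n_0$ nodes. By \eqref{eq:res}, $\lambda_2(L_{A_0})\geq3n_0$. Both $g_{A_0}(1)$ and $g_{A_0}(-1)$ are therefore within $1/(3n_0-1)$ of the contribution $1/n_0$ of the constant eigenvector. Hence $g_{A_0}(1)>0$ and $g_{A_0}(-1)\leq2/n_0$. Choose $B_0$ in the same way.

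We grow $(A_0,B_0)$ into the given pair one leaf at a time, and show that $F(1)$ never changes sign. From now on $(A,B)$ denotes any intermediate pair. The numbers $r_A=g_A(-1)$ and $r_B=g_B(-1)$ are at most $2/n_0\leq\eps/6$.

\emph{$F(1)$ stays away from zero.} Put $s=F(1)/(r_A+r_B)$. We claim that
\begin{equation}\label{eq:away}
|s|\geq\eps/13 .
\end{equation}
By symmetry assume $r_A\geq r_B$. With $e_c$ the unit vector at $c$, the vectors
\[
\phi_A=(H_A^{-1}-sR_A)e_c,\qquad\phi_B=-(H_B^{-1}-sR_B)e_c
\]
agree at $c$. They define a vector $\phi$ on the tree $Y=A\cup B$. For any $\chi$ on $Y$, with restrictions $\chi_A$ and $\chi_B$,
\begin{align*}
\chi^TH_Y\phi&=\chi_A^TH_A\phi_A+\chi_B^TH_B\phi_B-\chi_c\phi_c\\
&=-s\,\chi_A^TH_AR_Ae_c+s\,\chi_B^TH_BR_Be_c-\chi_c\phi_c .
\end{align*}
Use the norms $\|\chi\|_Y^2=\chi^T(I+L_Y)\chi$, and likewise on $A$ and $B$. Restriction does not increase them, and $\|R_Ae_c\|_A^2=r_A$, $\|R_Be_c\|_B^2=r_B$. By \eqref{eq:gap}, each of the first two terms has modulus at most $|s|\sqrt{r_A}\,\|\chi\|_Y$. By \eqref{eq:var}, the third has modulus at most $r_A\|\chi\|_Y\|\phi\|_Y$. Again by \eqref{eq:gap}, some $\chi$ with $\|\chi\|_Y=1$ has $\chi^TH_Y\phi\geq\frac\eps3\|\phi\|_Y$. Thus
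\[
\tfrac\eps6\|\phi\|_Y\leq2|s|\sqrt{r_A}.
\]
On the other hand $\|H_A^{-1}e_c\|_A^2\geq r_A$, because $(1+\lambda)/(1-\lambda)^2\geq1/(1+\lambda)$. So $\|\phi\|_Y\geq\|\phi_A\|_A\geq(1-|s|)\sqrt{r_A}$. It follows that $\eps(1-|s|)\leq12|s|$, which gives \eqref{eq:away}.

\emph{One leaf changes $F(1)$ little.} Attach a new leaf $v$ to a node $u$ of either tree, say $A$. Let $H$ and $H'$ be the matrices $I-L$ before and after, with $v$ first regarded as an isolated node. They differ by a multiple of $bb^T$, where $b=e_u-e_v$. Hence
\[
H'^{-1}-H^{-1}=\kappa\,(H^{-1}b)(H^{-1}b)^T
\]
for some scalar $\kappa$. Since $(H^{-1}b)_v=-1$, the $(v,v)$ entry and \eqref{eq:gap} give $|\kappa|\leq2/\eps$, whatever the weight of the new edge. So $F(1)$ changes by at most $(2/\eps)\,[H_A^{-1}]_{cu}^2$.

By the maximum principle, $R=R_A$ is doubly stochastic and no entry in its row $c$ exceeds $R_{cc}=r_A$. Therefore $0\leq[R^j]_{cu}\leq r_A$ for all $j\geq1$. With $r=1/(1+\lambda)$ we have $1/(1-\lambda)=r/(2r-1)$, so \eqref{eq:pi} and \eqref{eq:gap} give
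\[
H_A^{-1}=R\,\pi(R)+R^{1/2}ZR^{1/2},\qquad\|Z\|\leq\eps/12 .
\]
As $R_{uu}\leq1$, the choice of $n_0$ yields
\[
\big|[H_A^{-1}]_{cu}\big|\leq r_A\sum_j|\pi_j|+\frac\eps{12}\sqrt{r_A}\leq\frac\eps6\sqrt{r_A}.
\]
The change in $F(1)$ is at most $\eps r_A/18$. By \eqref{eq:away} this is less than $|F(1)|$, so the sign is preserved.
\end{proof}

We now turn this sign information into a length. The tool is the exponential representation of a resolvent entry \cite{AD}, which here is a finite product.

\begin{proposition}\label{prop:growth}
For $1\leq z\leq y$,
\[
\min\Big\{F(-y),\frac1{2n_0D}\Big\}\leq e^2\,F(-z)\,\exp|U\cap[z,y]| .
\]
\end{proposition}
\begin{proof}
By the spectral theorem $F(\zeta)=2\zeta\sum_{j=0}^n\nu_j/(\zeta-t_j)$, where $0=t_0<\dots<t_n$ and the $\nu_j>0$ sum to $1$. There is one zero $\sigma_j$ in each interval $(t_{j-1},t_j)$, so $F(\zeta)=2\prod_{j=1}^n(\zeta-\sigma_j)/(\zeta-t_j)$. Thus $F$ is negative on $\mathcal N=\bigcup_j(\sigma_j,t_j)$, and
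\[
F(-y)=2\exp\Big(-\int_{\mathcal N}\frac{d\lambda}{\lambda+y}\Big)
\]
is nondecreasing in $y$. If $F(-z)\geq1/(2n_0D)$ there is nothing to prove. Otherwise we can lower $y$, without changing the left side of the claim, until $F(-y)\leq1/(2n_0D)$. Proposition \ref{prop:sign} then gives $\mathcal N\cap[z,y]\subseteq U$. Therefore
\[
\log\frac{F(-y)}{F(-z)}=\int_{\mathcal N}\Big(\frac1{\lambda+z}-\frac1{\lambda+y}\Big)d\lambda\leq1+|U\cap[z,y]|+1,
\]
where we bounded the integrand by $1/z$ below $z$, by $1/\lambda$ on $[z,y]$, and by $y/\lambda^2$ above $y$.
\end{proof}

\subsection{Bound on the heavy trees}

Choose a regular $z_*\geq1$ that is at most twice the infimum of all regular $z\geq1$, and put $K=\exp|U\cap[z_*,\infty)|$. Since $[1,z_*/2)\subseteq U$,
\begin{equation}\label{eq:split}
z_*K\leq2e^{|U|}.
\end{equation}

\begin{proposition}\label{prop:dumbbell}
Suppose that a tree of edges heavy at $z_*$ consists of two subtrees, each with at least $M$ nodes, joined by a path $P$ of $\ell\geq0$ edges (for $\ell=0$ they share one node). Then $(\ell+1)M\leq CDm^2K$.
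\end{proposition}
\begin{proof}
We may assume that the tree has an edge. Let $B$ be one of the two subtrees, $c$ its end of $P$, and $A$ the union of $P$ and the other subtree.

Put $r=g_A(-z_*)$, take the minimizer $\phi$ in \eqref{eq:var}, and extend it by $1$ on $B$. By Proposition \ref{prop:free}(b), the extension has variance at most $\phi^TL_A\phi/z_*\leq1/r$. Let $a$ be its mean. The nodes of $B$ show that $|1-a|\sqrt M\leq r^{-1/2}$. The nodes of $A$, on which $\|\phi\|\leq r^{-1/2}$, show that $|a|\sqrt M\leq2r^{-1/2}$. Adding these gives $r\leq9/M$. The same argument applies to $B$, so
\[
F(-z_*)\leq18/M .
\]
If $\ell=0$, apply Proposition \ref{prop:growth} with $z=z_*$ and $y\to\infty$. Since $F(-y)\to2$, we get $M\leq CDK$.

If $\ell\geq1$, let $\rho$ be the resistance of $P$ and $y=\max\{z_*,1/(\ell\rho)\}$. In \eqref{eq:var} use the function on $A$ that starts from $1$ at $c$, drops by $1/(\rho w_e)$ along each edge $e$ of $P$, and vanishes beyond. It gives $1/g_A(-y)\leq\ell+1/(\rho y)\leq2\ell$. Proposition \ref{prop:growth} now yields
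\begin{equation}\label{eq:below}
M\leq CD\,\ell\,\exp|U\cap[z_*,y]| .
\end{equation}
Let $S_P\subseteq S$ be defined like $S$, from the subgraphs of $P$ alone. All their nonzero eigenvalues are at least $y$, by Proposition \ref{prop:free}(b) and \eqref{eq:res}. So $S_P\subseteq[y/2,\infty)$ and $|S_P|\leq1+|S\cap[y,\infty)|\leq m$. Proposition \ref{prop:path} in the appendix then gives
\begin{equation}\label{eq:above}
(\ell+1)^2\leq Cm^2\exp|U\cap[y,\infty)| .
\end{equation}
Multiply \eqref{eq:below} by $\ell+1$ and insert \eqref{eq:above}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spectrum}]
We apply Proposition \ref{prop:reweight} with $W=\tau z_*$ and $\Delta=Dz_*$. In a heavy component with $n\geq2$ nodes take any spanning tree. Root it at a centroid, so that every branch at the root has at most $n/2$ nodes.

Let $v$ have depth $\ell\geq1$. Its descendants form a subtree with $M_v\leq n/2$ nodes. The nodes outside its branch form a subtree with at least $n/2$ nodes, and a path of $\ell$ edges joins the two. For the root itself, we can select branches with between $n/4$ and $n/2$ nodes in total: take one such branch if it exists, and otherwise collect smaller ones greedily. This splits the tree into two subtrees that share the root and have at least $n/4$ nodes each. In both cases Proposition \ref{prop:dumbbell} gives, for $v$ at depth $\ell\geq0$,
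\[
M_v\leq\frac{Q_0}{\ell+1},\qquad Q_0=CDm^2K .
\]
In particular $\ell+1\leq Q_0$, so we may take $Q=Q_0(1+\log Q_0)$. By \eqref{eq:U} we have $\log Q_0\leq Cm$. Using \eqref{eq:split}, \eqref{eq:U} and the definition of $D$,
\[
\min\{1,\lambda_2(L)\}\leq CD^2m^3z_*K\,\gamma\leq e^{m+C\sqrt m}\,\gamma .\qedhere
\]
\end{proof}

\section{Robustness without gain margin}\label{sec:zero}

For $\eta=0$ the filter need only be bounded on the finite set $\Sigma$, so lengths are of no use. Failures alone still restrict the speedup to a polynomial in the order.

\begin{theorem}\label{th:zero}
There is an absolute constant $C_0$ such that, on every connected graph, every design of order $k$ with nonnegative weights that is failure-stable with margin $0$ satisfies $1-\mu\leq C_0k^{12}\gamma$.
\end{theorem}

We use the block sensitivity argument of Nisan and Szegedy \cite{NS}, with the states of the links as Boolean variables. Keep the normalization \eqref{eq:norm} and consider
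\[
q(\lambda)=\frac{1-\big(p(\lambda)/p(-1)\big)^4}{1+\lambda}.
\]
This is a polynomial of degree less than $4k$. Since $p(-1)\geq2$,
\begin{equation}\label{eq:q}
\tfrac{15}{16}\leq(1+\lambda)q(\lambda)\leq1\qquad\text{for }\lambda\in\Sigma .
\end{equation}
For a fixed node $c$ write $r(X)=[(I+L_X)^{-1}]_{cc}$.

\begin{proposition}\label{prop:blocks}
For a design as in Theorem \ref{th:zero}, let $X_0,X_1,\dots,X_b$ be disjoint edge sets with $r(X_0\cup X_i)\leq\frac34r(X_0)$ for all $i\geq1$. Then $b\leq102k^2$.
\end{proposition}
\begin{proof}
The polynomial $\Phi(x)=[q(L_{X_0}+\sum_{i\geq1}x_iL_{X_i})]_{cc}/r(X_0)$ has degree less than $4k$. By \eqref{eq:q} and the monotonicity of $r$, it maps $\{0,1\}^b$ into $[0,1]$. It is at least $15/16$ at the origin and at most $3/4$ at each unit vector. Its average over the points with $j$ ones is a polynomial in $j$ of no larger degree, whose derivative reaches $3/16$ in modulus on $[0,1]$.

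By the Ehlich--Zeller and Rivlin--Cheney inequality (see \cite{NS}), a polynomial with values in $[0,1]$ at $0,1,\dots,b$, whose derivative reaches $d$ in modulus on $[0,b]$, has degree at least $\sqrt{bd/(1+d)}$. Hence $3b/19\leq16k^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:zero}]
Set $h=4k$, $\sigma=208hk^2$, $n=\sigma^2/h$ and $W=4h\sigma$. In this proof, heavy means $w_e\geq W$. We bound the quantities in Proposition \ref{prop:reweight}.

\emph{Degrees.} If all edges of $X$ meet $c$, then \eqref{eq:var} gives $1/r(X)=1+\sum_{e\in X}w_e/(1+w_e)$. Group the edges at $c$ into blocks on which this sum lies in $[1,2)$, leaving a remainder below $1$. Proposition \ref{prop:blocks} with $X_0=\emptyset$ gives
\begin{equation}\label{eq:deg}
\sum_{e\ni c}\frac{w_e}{1+w_e}\leq205k^2 .
\end{equation}
So we may take $\Delta=205k^2(1+W)=O(k^6)$.

\emph{Depths.} Suppose that $Y$ is a heavy path with $h$ edges and ends $u,v$. Then $[q(L_Y)]_{uv}=0$, since $\deg q<h$. But $\lambda_2(L_Y)\geq W/h^2$ by \eqref{eq:res}. Separating the constant eigenvector and using \eqref{eq:q} gives
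\[
[q(L_Y)]_{uv}\geq\frac{15}{16(h+1)}-\frac{h^2}W>0,
\]
a contradiction. Thus every rooted heavy tree has at most $h$ levels.

\emph{Sizes.} Suppose that some heavy tree has exactly $n$ nodes, and root it at $c$. The nodes with at least $\sigma$ descendants form a subtree, with edge set $X_0$ say. There are at most $n/\sigma$ of them per level, so their number $n_1$ is at most $\sigma$. The other nodes form pendant subtrees of fewer than $\sigma$ nodes. Group these, with their attaching edges, into blocks $X_1,\dots,X_b$ that each add between $\sigma$ and $2\sigma$ nodes, until fewer than $\sigma$ nodes remain. Then $b\geq(n-2\sigma)/(2\sigma)>102k^2$.

Let $X$ be a subtree with $n'$ nodes that contains $c$. Separating the constant eigenvector and using \eqref{eq:res},
\[
0\leq r(X)-\frac1{n'}\leq\sup_f\frac{(f_c-\bar f)^2}{f^TL_Xf}\leq\frac hW=\frac1{4\sigma}.
\]
Hence $r(X_0\cup X_i)\leq\frac1{n_1+\sigma}+\frac1{4\sigma}\leq\frac3{4n_1}\leq\frac34r(X_0)$, contradicting Proposition \ref{prop:blocks}. So every heavy component has fewer than $n$ nodes, and we may take $Q=hn=O(k^6)$.

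Proposition \ref{prop:reweight} and \eqref{eq:norm} finish the proof.
\end{proof}

On the star, \eqref{eq:deg} already gives the sharp exponent. Its smallest weight $w$ satisfies $w/(1+w)\leq205k^2/(N-1)$, and $\lambda_2\leq2w$. Thus $1-\mu\leq\min\{1,2w\}\leq615k^2/(N-1)$. The number of rounds needed to halve the error rises from at most $2$ to order $\sqrt N$ once failures must be tolerated.

\section{Discussion}\label{sec:discussion}

\subsection{Extensions and limits}

\begin{itemize}
\item \emph{Memory.} If all nodes run the same linear recursion, with any number of memory slots and time-varying coefficients, the state after $t$ rounds is $p_t(L)x(0)$ with $\deg p_t\leq t$. Assume $p_t(0)=1$, and replace the bound $1$ in \eqref{eq:stable} by an allowed overshoot $\Lambda\geq1$. For fixed $\eta>0$, Proposition \ref{prop:cover} and Theorem \ref{th:spectrum} bound the gap of $p_t$ by $(\Lambda t^2)^{1+o(1)}\gamma$. With bounded overshoot, halving the error still takes at least $\gamma^{-1/2+o(1)}$ rounds.
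\item \emph{Bottlenecks.} One has $\gamma=O(\Psi)$, where $\Psi$ is the vertex expansion of $\Gr$ \cite{Roch,OTZ}. With a fixed positive margin, a failure-stable design therefore needs at least $\Psi^{-1/2+o(1)}$ rounds, however small the diameter.
\item \emph{Accuracy.} The theorems bound $1-\mu$, and so the time to reduce the error by a constant factor. They do not exclude very small $\mu$ at larger orders. The constant $C_\eta$ from our proof is large.
\item \emph{Model.} We require stability under all failure patterns. This is the same as almost sure stability when links fail permanently and independently with a probability in $(0,1)$. A bounded number of failures, negative weights, and weights that vary separately in time are not covered.
\end{itemize}

\subsection{Conclusions}

For nonnegative weights, arbitrary permanent link failures and a fixed positive gain margin, we have determined the best gap of an order-$k$ filter on every graph, up to a factor $k^{o(1)}$. One semidefinite program followed by a Chebyshev filter attains it to that accuracy. Keeping the filter bounded on a whole interval, the safeguard suggested in \cite{AS}, thus loses almost nothing against any other way of securing stability. For the second-order filters of \cite{AS}, Theorem \ref{th:zero} shows that even without margin, failure-stable clustering improves on the fastest mixing chain by at most an absolute constant factor.

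We have not proved the exponent $2$ for zero margin. There the best exponent lies between $2$ and $12$, and its value is open. It is also open whether the factor $k^{o(1)}$ in Theorem \ref{th:main} can be replaced by a constant.

\appendix

\section{The failure spectrum of a path}

\begin{proposition}\label{prop:path}
Let $P$ be a path with $\ell\geq1$ edges of positive weight, and let $S_P$ be the set $S$ of the graph $P$. Then $(\ell+1)^2\leq C(1+|S_P|)^2e^{|S_P|}$, with $C$ depending only on $\eps$.
\end{proposition}
\begin{proof}
We construct $z_0>z_1>\cdots$, and let $s_j$ be the largest number of nodes of a subpath that is heavy at $z_j$. Take $z_0$ so large that $s_0=1$. As long as $s_{j-1}\leq\ell$, let $\tau u_j$ be the largest weight below $\tau z_{j-1}$. Choose $z_j$ in $(0,u_j/2]\setminus S_P$, at least half the supremum of that set. With $b_j=|S_P\cap[z_j,u_j]|$ we then have $u_j/z_j\leq4e^{b_j}$.

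Since $u_{j+1}<z_j\leq u_j/2$, the intervals $[z_j,u_j]$ are disjoint, and $\sum_jb_j\leq|S_P|$. Each $2\tau u_j$ is the eigenvalue of a single edge, and contributes an interval of logarithmic length at least $2\eps$ to $S_P$. These intervals are disjoint because $(1+\eps)/(1-\eps)\leq2$. So the construction stops after $J\leq|S_P|/(2\eps)$ steps, with $s_J=\ell+1$.

Take a subpath with $s_j$ nodes that is heavy at $z_j$, and number its nodes consecutively. Its edges of weight at most $\tau u_j$ cut it into pieces of sizes $t_i\leq s_{j-1}$. On each piece let $f$ equal the mean of the node numbers. Then
\[
\Var f=\frac1{12}\Big(s_j^3-\sum_it_i^3\Big)\geq\frac{s_j(s_j^2-s_{j-1}^2)}{12},
\]
while the Laplacian form of $f$ on the subpath is at most
\[
\tau u_j\sum_i\Big(\frac{t_i+t_{i+1}}2\Big)^2\leq\tau u_j\sum_it_i^2\leq\tau u_js_{j-1}s_j .
\]
By Proposition \ref{prop:free}(b), applied to the graph $P$, this form is at least $z_j\Var f$. Hence $s_j^2-s_{j-1}^2\leq48\tau e^{b_j}s_{j-1}$, and so $s_j\leq e^{b_j/2}(s_{j-1}+24\tau)$. By induction $\ell+1\leq(1+24\tau J)\,e^{|S_P|/2}$.
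\end{proof}

\end{document}
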